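\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\St}{\mathbf{S}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\Tr}{Tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Entanglement monotones with small semidefinite approximations are monotone under PPT operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
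Fix $k\geq 2$ parties. Let $E$ be a convex, lower semicontinuous, real-valued function on $k$-partite states of all finite dimensions that does not increase under local operations and two-way classical communication (LOCC). We prove a dichotomy. Either $E$ is monotone under the larger class of PPT channels, or it is out of reach of semidefinite programming: for large local dimension $d$ its epigraph has no finite semidefinite representation, and approximating it within a small $\epsilon$ requires size $2^{\min(d,1/\epsilon)^c}$, where $c>0$ depends on $E$. The same dichotomy holds for families of closed convex sets of states preserved by LOCC. Convertibility by PPT channels is therefore exactly the order defined by the LOCC monotones that have polynomial-size semidefinite programs. For every $k$ we also classify the families that are closed under LOCC and tensor products and escape these lower bounds: each is defined by positivity of some of the partial transposes.
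\end{abstract}

\section{Introduction}

Suppose that $k\geq 2$ parties share a quantum state. A \emph{system} is a tuple $\bn=(n_1,\dots,n_k)$ of local dimensions. We write $\HH(\bn)$ for the Hermitian operators on $\CC^{n_1}\otimes\dots\otimes\CC^{n_k}$ and $\St(\bn)$ for the states, and we abbreviate the system $(d,\dots,d)$ to $d$. The central question of entanglement theory is which states can be converted into which by LOCC. In this paper an LOCC channel has finitely many rounds, uses communication in all directions, and may change the system.

The usual way to show that a conversion is impossible is to exhibit an invariant. We consider two kinds.
\begin{itemize}
\item A \emph{monotone} is a real-valued function $E$ on the states of all systems, convex and lower semicontinuous on each $\St(\bn)$, with $E(\Theta(\rho))\leq E(\rho)$ for every LOCC channel $\Theta$.
\item A \emph{family} $F$ consists of a nonempty closed convex set $F(\bn)\subseteq\St(\bn)$ for every system. It is \emph{closed under} a class of channels if these channels send states of $F$ to states of $F$.
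\end{itemize}

\paragraph{PPT operations} For $S\subseteq[k]$, let $\Gamma_S$ be the transposition of the factors in $S$. A state $\rho$ is \emph{PPT} if $\rho^{\Gamma_S}\succeq0$ for all $S$. A channel is \emph{PPT} if its Choi operator is, where each party holds its own input and output. PPT channels are closed under composition and include all LOCC channels. They were introduced by Rains \cite{Rains} as a relaxation of LOCC that can be handled by semidefinite programming.

The standard monotones computed by semidefinite programs are all monotone under this larger class. Examples are the negativity \cite{VW}, the bound of Wang and Duan \cite{WD}, and the programs for the exact PPT entanglement cost \cite{LMR,MSL}. This has a price. Such monotones are blind to PPT entangled states, and any limit they place on LOCC is also a limit on PPT channels. One would like a tighter relaxation that is still a semidefinite program. The purpose of this paper is to show that there is none.

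\paragraph{Semidefinite programming} A set $C$ has a \emph{semidefinite representation of size $r$} if
\begin{equation}\label{eq:sdr}
C=\{\varphi(w): w\in\RR^D,\ M(w)\succeq0\},
\end{equation}
where $\varphi$ and $M$ are affine and $M(w)$ is real symmetric of size $r\times r$. An \emph{$\epsilon$-approximation} of $F(d)$ is a set $C\subseteq\HH(d)$ of the form \eqref{eq:sdr} that contains $F(d)$ and whose points are all within $\epsilon$ of $F(d)$ in trace norm. An \emph{$\epsilon$-approximation} of $E$ on $\St(d)$ is a set $G\subseteq\HH(d)\times\RR$ of the form \eqref{eq:sdr} such that $\inf\{t:(\rho,t)\in G\}$ is within $\epsilon$ of $E(\rho)$ for all $\rho\in\St(d)$.

\paragraph{Known limitations} Fawzi \cite{Fawzi}, building on Scheiderer \cite{Scheiderer}, proved that the set of bipartite separable states has no semidefinite representation unless it equals the set of PPT states. Size lower bounds for approximating this set were obtained by Harrow, Natarajan and Wu \cite{HNW} and strengthened by Gharibian, Hecht and Rudolph \cite{GHR}. Several particular entanglement measures are NP-hard to compute \cite{Huang}. These results concern the separable set itself, or measures that vanish exactly on it. They leave room for a relaxation that improves on PPT only a little.

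The hierarchy of Doherty, Parrilo and Spedalieri does improve on PPT, but its higher levels are not invariant under local filters \cite{DPS}. Extendible states give semidefinite families that are preserved when communication goes in one direction only \cite{KDWW}.

\paragraph{Contributions} Our main result comes in two forms, one for families and one for monotones.

\begin{theorem}\label{thm:family}
Let $F$ be a family that is closed under LOCC but not under PPT channels. Then there are $c>0$ and $d_0$, depending on $F$, such that for all $d\geq d_0$:
\begin{enumerate}
\item[(i)] $F(d)$ has no semidefinite representation of any finite size;
\item[(ii)] for $0<\epsilon\leq 1/d_0$, every $\epsilon$-approximation of $F(d)$ has size at least $2^{\min(d,1/\epsilon)^c}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:monotone}
Let $E$ be a monotone with $E(\Lambda(\rho))>E(\rho)$ for some state $\rho$ and some PPT channel $\Lambda$. Then there are $c>0$ and $d_0$, depending on $E$, such that for all $d\geq d_0$ the epigraph of $E$ on $\St(d)$ has no semidefinite representation, and for $0<\epsilon\leq1/d_0$ every $\epsilon$-approximation of $E$ on $\St(d)$ has size at least $2^{\min(d,1/\epsilon)^c}$.
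\end{theorem}

Call a family or a monotone \emph{tractable} if it has an exact semidefinite representation, of any size, for every $d$, or if it has $(1/d)$-approximations of size $2^{d^{o(1)}}$. The theorems say that for tractable invariants, invariance under LOCC implies invariance under PPT channels.

\begin{remark}
We list some consequences and limitations.
\begin{itemize}
\item The class of PPT channels cannot be enlarged here. A PPT channel sends $\rho$ to $\tau$ \emph{if and only if} $E(\tau)\leq E(\rho)$ for every tractable monotone $E$, and monotones with exact representations of polynomial size already suffice (Section \ref{sec:main}).
\item A tractable monotone is constant on the PPT states. So the lower bounds apply to every monotone that detects a single PPT entangled state.
\item No tractable monotone is an upper bound on the distillable key. Indeed the key is positive on some PPT states \cite{HHHO}, and hence unbounded on their tensor powers.
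\item Every bipartite state that is not PPT can be distilled by PPT operations \cite{EVWW}. So the monotonicity of a tractable monotone cannot prove that such a state is undistillable. Nor can it rule out a conversion that is possible with a separable channel.
\item The size is superpolynomial in $d$ as soon as $\epsilon\leq(\log d)^{-a}$ with $a>1/c$. We prove no superpolynomial bound at constant accuracy, and no bound on the running time of general algorithms.
\item The constants $c$ and $d_0$ are not explicit. For the separable set, the dimensions in \cite{Fawzi} and the exponents in \cite{GHR} are better than ours.
\end{itemize}
\end{remark}

If we also ask for closure under tensor products, only finitely many possibilities remain. For a collection $\cS$ of subsets of $[k]$ with $\emptyset\in\cS$, call a state or a channel \emph{$\cS$-PPT} if it, or its Choi operator, stays positive semidefinite under $\Gamma_S$ for all $S\in\cS$.

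\begin{theorem}\label{thm:class}
(a) A family closed under LOCC and tensor products is tractable if and only if it is the family of $\cS$-PPT states for some $\cS$.

(b) Let $\mathcal O$ be a class of channels that contains LOCC and is closed under composition, tensor products, mixtures and limits. If the family of states that $\mathcal O$ prepares from the trivial system is tractable, then $\mathcal O$ is the class of $\cS$-PPT channels for some $\cS$.
\end{theorem}

\paragraph{Main technical results} A \emph{local filter} is an operator $A=A_1\otimes\dots\otimes A_k$ with all $\|A_i\|\leq1$. A \emph{witness} is a Hermitian operator with nonnegative expectation in every product state. The first ingredient says that PPT entanglement can be filtered out of every semidefinite relaxation of the separable states, and quantifies this.

\begin{theorem}\label{thm:filter}
Let $W\in\HH(\bn)$ be a witness with $\Tr W\sigma<0$ for some PPT state $\sigma$. Let $C\subseteq\HH(d)$ contain all pure product states and have a semidefinite representation of size $r$. Put
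\[
\Delta=\inf\{\Tr WA\pi A^\dagger:\ \pi\in C,\ A\text{ a local filter from the system $d$ to the system $\bn$}\}.
\]
\begin{enumerate}
\item[(i)] If $d>\max_i n_i$, then $\Delta<0$.
\item[(ii)] There are $c>0$ and $d_1$, depending only on $W$, such that $d\geq d_1$ and $\Delta\geq-d^{-k-1}$ imply $r\geq2^{d^c}$.
\end{enumerate}
\end{theorem}

The second ingredient passes from states to channels. Cirac, D\"ur, Kraus and Lewenstein \cite{CDKL} observed that LOCC and a shared PPT state implement any PPT channel with some positive probability. For a monotone this is not enough, and we need the probability to be close to one.

\begin{theorem}\label{thm:sim}
Every $\cS$-PPT channel is a limit of channels $X\mapsto\Theta(X\otimes\sigma)$ with $\Theta$ an LOCC channel and $\sigma$ an $\cS$-PPT state.
\end{theorem}

\paragraph{Overview of proof} The argument has three steps.
\begin{itemize}
\item If $F$ is not closed under PPT channels, Theorem \ref{thm:sim} gives $\rho\in F$ and a PPT state $\sigma$ with $\rho\otimes\sigma\notin F$. To prove Theorem \ref{thm:sim} we hide the channel inside a PPT encoding that LOCC can undo exactly. A failed attempt then does almost no harm, and the parties can try again.
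\item We take a suitable boundary point $\beta$ of $F$. A supporting hyperplane at $\beta$ gives a witness $W$, and LOCC invariance forces $\Tr WA\pi A^\dagger\geq0$ whenever $\beta\otimes\pi\in F$.
\item Theorem \ref{thm:filter} says that no small semidefinite program enforces all these inequalities. Part (i) is the local argument of Scheiderer and Fawzi, written for points rather than inequalities, as in \cite{BKT}. Filters that magnify a neighborhood of a product state are also used in \cite{deFinetti}, for extension hierarchies. Part (ii) uses the theorem of Lee, Raghavendra and Steurer \cite{LRS}, as \cite{HNW,GHR} do. Those papers choose a convenient witness. We have no control over $W$, so we must build a hard instance from an arbitrary nonnegative form that is not a sum of squares.
\end{itemize}

\paragraph{Organization} Section \ref{sec:prelim} collects the background. Theorems \ref{thm:filter} and \ref{thm:sim} are proved in Sections \ref{sec:filter} and \ref{sec:sim}. Theorems \ref{thm:family} and \ref{thm:monotone} follow in Section \ref{sec:main}, and Theorem \ref{thm:class} in Section \ref{sec:class}.

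\section{Preliminaries}\label{sec:prelim}

\subsection{Choi operators and teleportation}

We view a linear map $K:\CC^a\to\CC^b$ as a vector $\ket K\in\CC^b\otimes\CC^a$. The Choi operator of $X\mapsto KXK^\dagger$ is $\proj K$, and this extends linearly to all maps. For a product $K=K_1\otimes\dots\otimes K_k$, let $K^S$ be obtained by conjugating the entries of the factors in $S$. Then $(\proj K)^{\Gamma_S}=\proj{K^S}$.

Suppose the parties share the normalized Choi operator of a channel $\cE$ with input system $(a_1,\dots,a_k)$. If each party performs a Bell measurement on its part of an input $X$ and on the input half of this state, they obtain $\cE(UXU^\dagger)$. Here $U$ is a known product of Weyl operators, and each value of $U$, including $U=I$, has probability $\prod_i a_i^{-2}$. If $\cE$ is only completely positive, the outcome $U=I$ still produces a positive multiple of $\cE(X)$.

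\subsection{Witnesses and sums of squares}

For $W\in\HH(\bn)$ put
\[
p_W(u)=(u_1\otimes\dots\otimes u_k)^\dagger\,W\,(u_1\otimes\dots\otimes u_k),\qquad u_i\in\CC^{n_i}.
\]
We regard $p_W$ as a real form of degree $2k$ in $\nu=2\sum_i n_i$ real variables. The next fact is proved for $k=2$ in \cite[Proposition 1]{Fawzi}.

\begin{proposition}\label{prop:sos}
If $p_W$ is a sum of squares of real polynomials, then $\Tr W\sigma\geq0$ for every PPT state $\sigma$.
\end{proposition}

\begin{proof}
Let $p_W=\sum_j q_j^2$. Since $p_W$ is homogeneous of degree two in each $u_i$, every $q_j$ is homogeneous of degree one in each $u_i$. Write $q_j=\sum_S q_{j,S}$, where $q_{j,S}$ is antilinear in the $u_i$ with $i\in S$ and linear in the others. Averaging $|q_j|^2$ over the phases of the $u_i$ gives $p_W=\sum_{j,S}|q_{j,S}|^2$. Each term is the form associated with $(vv^\dagger)^{\Gamma_S}$ for some vector $v$. Product states span $\HH(\bn)$, so $W$ is a sum of such operators, and the claim follows.
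\end{proof}

We will use twice that the sums of squares of polynomials of degree at most $j$ form a closed cone.

\subsection{Semidefinite representations}

The preimage of the set \eqref{eq:sdr} under an injective affine map has a representation of the same size, obtained by restricting $w$ to an affine subspace. We also need three known results.

First, semialgebraic choices exist, and a semialgebraic function on $\RR^\nu$ is real analytic on a dense open set \cite{BCR}.

Second, the \emph{psd rank} of a nonnegative matrix is the least $r$ for which its entries can be written as $\Tr(P_aQ_b)$ with $P_a,Q_b$ real positive semidefinite of size $r$. If $C$ has a representation of size $r$, the points $x_a$ lie in $C$, and the affine functions $\ell_b$ are nonnegative on $C$, then the matrix $(\ell_b(x_a))$ has psd rank at most $r+1$ \cite{GPT,BPZ}.

Third, a function $D:\{\pm1\}^m\to\RR$ is a \emph{pseudo-density of degree $2\ell$} if $\EE D=1$ and $\EE Dg^2\geq0$ for all $g$ of degree at most $\ell$. Expectations are with respect to the uniform measure.

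\begin{theorem}[{\cite[Theorem 3.8]{LRS}}]\label{thm:LRS}
Let $f:\{\pm1\}^m\to[0,1]$, and let $D$ be a pseudo-density of degree $2\ell$ with $\EE Df<-\delta$, where $0<\delta\leq1$. For $d\geq2m$, the matrix with entries $f(x_I)$, indexed by $x\in\{\pm1\}^d$ and by the $m$-element sets $I\subseteq[d]$, has psd rank at least
\[
\left(\frac{c_0\,\delta\, d}{\ell\, m^2\,\|D\|_\infty\log d}\right)^{\ell/2}\left(\frac{\delta}{\|D\|_\infty}\right)^{3/2}\sqrt{\EE f},
\]
where $c_0>0$ is an absolute constant.
\end{theorem}

\section{Proof of Theorem \ref{thm:filter}}\label{sec:filter}

Throughout this section $p=p_W$. It is nonnegative, and by Proposition \ref{prop:sos} it is not a sum of squares.

\subsection{The exact statement}

Write $C$ as in \eqref{eq:sdr}. For $u=(u_1,\dots,u_k)\in\RR^\nu$, let $\pi(u)$ be the pure product state proportional to $\bigotimes_i(1,u_i)(1,u_i)^\dagger$, where each vector $(1,u_i)$ is padded with zeros to length $d$. The normalizing factor is $\kappa(u)=\prod_i(1+|u_i|^2)$. Choose $w(u)$ semialgebraically with $\varphi(w(u))=\pi(u)$ and $M(w(u))\succeq0$.

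There is an open ball, with center $a$ say, on which $\sqrt{\kappa(u)}$ and all entries of $\sqrt{\kappa(u)}\,M(w(u))^{1/2}$ are analytic. Let $V$ be the finite-dimensional space of functions on this ball that they span. There is $j\geq k$ such that every nonzero function in $V$ vanishes to order at most $j$ at $a$.

Separate $p$ from the sums of squares of degree at most $2j$, and add a small multiple of a Gaussian integral to the separating functional. This gives a linear functional $L$ on polynomials of degree at most $2j$ with $L(p)<0$ and $L(q^2)>0$ for all $q\neq0$ of degree at most $j$. Point evaluations span the dual space, so $L(q)=\sum_l\lambda_lq(\xi_l)$ for finitely many points $\xi_l$ and real weights $\lambda_l$. We claim that for small $\delta>0$,
\begin{equation}\label{eq:signed}
\sum_l\lambda_l\,f(a+\delta\xi_l)^2>0\qquad\text{for all }f\in V\setminus\{0\}.
\end{equation}
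To see this, choose a basis $(f_\alpha)$ of $V$ adapted to the filtration by order of vanishing at $a$. Let $o_\alpha$ be the order of $f_\alpha$ and $h_\alpha$ its leading Taylor form. The $h_\alpha$ are linearly independent. In the basis $(\delta^{-o_\alpha}f_\alpha)$, the matrix of the quadratic form \eqref{eq:signed} tends to $(L(h_\alpha h_\beta))$ as $\delta\to0$, and this limit is positive definite.

Put $u^{(l)}=a+\delta\xi_l$. By \eqref{eq:signed}, we have $Z=\sum_l\lambda_l\kappa(u^{(l)})>0$ and $\sum_l\lambda_l\kappa(u^{(l)})M(w(u^{(l)}))\succeq0$. Since $M$ and $\varphi$ are affine, the point
\[
\pi=Z^{-1}\sum_l\lambda_l\kappa(u^{(l)})\,\pi(u^{(l)})
\]
lies in $C$. Let $A_i$ be a linear map sending $(1,u_i)$ to $u_i-a_i$ for all $u_i$. Then $\Tr WA\pi A^\dagger=Z^{-1}\delta^{2k}L(p)<0$. Rescaling the $A_i$ into contractions proves (i).

\subsection{A pseudo-density for an arbitrary witness}

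Split the coordinates of $\{\pm1\}^{\nu N}$ into $\nu$ consecutive blocks of size $N$, and let $s(x)\in\RR^\nu$ be the vector of block sums. We show that $p(s(x))$ is hard for sums of squares, first at constant degree and then at degree $\sqrt N$.

\begin{proposition}\label{prop:base}
For every $j\geq k$ there are an even $R$ and a pseudo-density $D_0$ of degree $2j$ on $\{\pm1\}^{\nu R}$ with $\EE\, D_0\,p(s)<0$.
\end{proposition}

\begin{proof}
Suppose that for every even $R$ we have $p(s(x))=\sum_g g(x)^2$ on $\{\pm1\}^{\nu R}$, with the $g$ multilinear of degree at most $j$. Fix $u\in\RR^\nu$. For large $R$, draw the coordinates $x_i$ independently with means $t_i$, where $t_i=R^{-1/4}u_b$ for $i$ in block $b$. The vector $R^{-3/4}s(x)$ has mean $u$, and its centered moments of positive order tend to zero. Hence $R^{-3k/2}\,\EE_t\, p(s)\to p(u)$.

On the other hand, expanding $g$ around $t$ gives
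\[
\EE_t\, g^2=\sum_{|U|\leq j}\bigl(\partial_Ug(t)\bigr)^2\prod_{i\in U}(1-t_i^2).
\]
The products tend to $1$ uniformly in $U$. Therefore
\[
Q_R(u)=R^{-3k/2}\sum_g\sum_{|U|\leq j}\bigl(\partial_Ug(t)\bigr)^2\longrightarrow p(u)\qquad\text{for every }u.
\]
Each $Q_R$ is a sum of squares of polynomials of degree at most $j$ in $u$. So $p$ is a sum of squares, a contradiction.

Thus for some even $R$ the function $p(s)$ lies outside the closed cone of sums of squares of functions of degree at most $j$. Take a separating function, add a small positive constant to it, and normalize.
\end{proof}

\begin{proposition}\label{prop:pad}
There is $\gamma>0$ such that for all large even $N$ there is a pseudo-density $D$ of degree $2\lfloor\sqrt N\rfloor$ on $\{\pm1\}^{\nu N}$ with $\|D\|_\infty=O(N^\nu)$ and $\EE\, D\,p(s)\leq-\gamma$.
\end{proposition}

\begin{proof}
Apply Proposition \ref{prop:base} with $j+1=4(\nu+2k+1)$, and write $\EE\,D_0\,p(s)=-2\gamma$. Implied constants below depend only on $W$.

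Let $T$ consist of $R$ uniformly random coordinates from each block. Let $\chi_T(x)$ be the indicator that in every block the coordinates outside $T$ sum to zero. Its mean $P$ does not depend on $T$, and $P\geq(N+1)^{-\nu}$ because $N-R$ is even. Define
\[
D_1(x)=P^{-1}\,\EE_T\bigl[D_0(x_T)\chi_T(x)\bigr].
\]
Then $\EE D_1=1$ and $\|D_1\|_\infty=O(N^\nu)$. Also $\EE\,D_1\,p(s)=-2\gamma$, since $s(x)=s(x_T)$ whenever $\chi_T(x)=1$.

We now check that $D_1$ is almost nonnegative on squares. The idea is the degree reduction by random restriction used in \cite{LRS}. Let $g$ have degree at most $\ell=\lfloor\sqrt N\rfloor$. Write $g=g_T+h_T$, where $h_T$ collects the monomials with more than $j$ variables in $T$. The function $\chi_T$ depends only on the coordinates outside $T$, and after fixing those, $g_T$ has degree at most $j$. Hence $\EE_x[D_0(x_T)\chi_Tg_T^2]\geq0$. Moreover
\[
\EE_x|g^2-g_T^2|\leq2\|h_T\|_2\|g\|_2,\qquad \EE_T\|h_T\|_2^2\leq(\ell R/N)^{j+1}\|g\|_2^2.
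\]
The second bound holds because any $j+1$ given coordinates all lie in $T$ with probability at most $(R/N)^{j+1}$. Together these give $\EE D_1g^2\geq-\theta\|g\|_2^2$, where
\[
\theta=2P^{-1}\|D_0\|_\infty(\ell R/N)^{(j+1)/2}=O(N^{\nu-(j+1)/4})=O(N^{-2k-1}).
\]
So $D=(D_1+\theta)/(1+\theta)$ is a pseudo-density of degree $2\ell$. Since $p(s)=O(N^{2k})$ on the cube, we have $\EE\,D\,p(s)\to-2\gamma$ as $N\to\infty$.
\end{proof}

\subsection{The quantitative statement}

Put $b=2k+\nu+3$. Let $N$ be the largest even integer not exceeding $d^{1/b}$, and let $m=\nu N$ and $\ell=\lfloor\sqrt N\rfloor$. For $x\in\{\pm1\}^d$, the pure product state $\pi_x=(xx^\T/d)^{\otimes k}$ lies in $C$.

Given an $m$-element set $I\subseteq[d]$, split it into $\nu$ consecutive blocks of size $N$, one for each real variable of $p$. Each complex coordinate of $\CC^{n_i}$ then has a block $B$ for its real part and a block $B'$ for its imaginary part. Let $A_{I,i}:\CC^d\to\CC^{n_i}$ have the corresponding rows $(\mathbf 1_B+\mathrm i\mathbf 1_{B'})^\T/\sqrt{2N}$. The rows are orthonormal, so $A_I=\bigotimes_iA_{I,i}$ is a local filter, and
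\[
\Tr WA_I\pi_xA_I^\dagger=(2Nd)^{-k}\,p(s(x_I)).
\]
Assume $\Delta\geq-d^{-k-1}$. The affine functions $\pi\mapsto\Tr WA_I\pi A_I^\dagger+d^{-k-1}$ are then nonnegative on $C$. Hence the matrix with entries $p(s(x_I))+\eta$, where $\eta=(2N)^k/d$, has psd rank at most $r+1$.

Note that $\eta\to0$ as $d\to\infty$. For a suitable constant $c_1$, the function $f=(p(s)+\eta)/(c_1N^{2k})$ takes values in $[0,1]$. With $D$ from Proposition \ref{prop:pad} and $d$ large, we have $\EE Df<-\delta$ for $\delta=\gamma/(2c_1N^{2k})$. This also gives $\EE f\geq\delta/\|D\|_\infty$. The base of the first factor in Theorem \ref{thm:LRS} is
\[
\Omega\left(\frac{d}{N^{2k+\nu+5/2}\log d}\right)=\Omega\left(\frac{\sqrt N}{\log N}\right),
\]
which exceeds $16$ for large $d$. Therefore $r+1\geq4^\ell N^{-O(1)}$, and (ii) holds with $c=1/(3b)$. \qed

\section{Proof of Theorem \ref{thm:sim}}\label{sec:sim}

\subsection{Reduction to signed mixtures of isometries}

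A \emph{product isometry} is a tensor product of $k$ local isometries. We first show that it is enough to treat channels $\Lambda$ whose Choi operator $J$ satisfies
\begin{equation}\label{eq:signedJ}
J=\sum_tw_t\proj{K_t},\qquad J^{\Gamma_S}\succ0\quad(S\in\cS),
\end{equation}
where the $K_t$ are finitely many product isometries and the $w_t$ are real. Trace preservation then gives $\sum_tw_t=1$. We modify a given $\cS$-PPT channel in three steps.

First, apply an independent uniformly random Weyl operator to each output. Split the tuple of Weyl labels into $k$ uniformly random additive shares, and give one share to each party. The new channel is $\cS$-PPT, and the old one can be recovered from it by LOCC. If the output of any one party is discarded, together with its share, what remains is maximally mixed.

Second, mix in an arbitrarily small amount of the completely depolarizing channel. This preserves the last property and makes the partial transposes $J^{\Gamma_S}$, $S\in\cS$, positive definite. The Choi operators of the local channels of party $i$ span the real space $Y_i$ of Hermitian operators whose partial trace over the output is a multiple of the identity. The property above places the $i$-th tensor factor of $J$ in $Y_i$ for every $i$, so $J\in Y_1\otimes\dots\otimes Y_k$. The channel is thus a real linear combination of products of local channels. This step is standard for nonsignalling channels \cite{Gutoski}.

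Third, dilate all these local channels to isometries with a common environment for each party, and apply a uniformly random Weyl operator to each environment. The resulting channel outputs the previous one together with maximally mixed environments, and it satisfies \eqref{eq:signedJ}.

\subsection{A reversible encoding}

Let $(a_1,\dots,a_k)$ be the input system of $\Lambda$. Embed each output space in the space of finitely supported sequences. Only finitely many of the extra coordinates will be used.

Call a finite-dimensional space $V_i$ of linear maps on $\CC^{a_i}$ \emph{correctable} if $K^\dagger K'\in\CC I$ for all $K,K'\in V_i$. This is the condition of Knill and Laflamme \cite{KL}. Such a space has a basis of isometries with mutually orthogonal ranges. Their adjoints are Kraus operators of a map that can be completed to a channel, and this channel sends $KXK^\dagger$ to $\|K\|^2X$ for every $K\in V_i$.

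A \emph{context} is a tuple $V=(V_1,\dots,V_k)$ of correctable spaces. A product $K=\bigotimes_iK_i$ \emph{lies in} $V$ if $K_i\in V_i$ for all $i$. Introduce a register with an orthonormal basis $\ket V$ indexed by the contexts. A \emph{null vector} is a vector
\[
\ket K\otimes(\ket V-\ket{V'}),\qquad V\neq V',\quad K\text{ a product lying in both $V$ and $V'$}.
\]
Let $V^{(t)}$ be the context formed by the lines through the factors of $K_t$.

\begin{proposition}\label{prop:relations}
If $\sum_tc_tK_t=0$, then $\sum_tc_t\ket{K_t}\otimes\ket{V^{(t)}}$ is a finite linear combination of null vectors.
\end{proposition}

\begin{proof}
Work modulo the span of the null vectors. If each $K_i$ is a scalar multiple of an isometry, the class of $\ket{\bigotimes_iK_i}\otimes\ket V$ is the same for all contexts $V$ in which the product lies. Denote it by $[K_1,\dots,K_k]$. This bracket is multilinear on each context.

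We show that it respects every linear relation among isometries in one argument. Fix the other arguments and omit them from the notation. Let $\sum_{j=1}^nz_jL_j=0$, where the $L_j$ are isometries on $\CC^a$ and $z\neq0$. Let $P$ be the orthogonal projector of $\CC^n$ onto $z^\perp$. The block matrix $G=(L_i^\dagger L_j)$ satisfies $0\preceq G\preceq nI$ and vanishes on $z\otimes\CC^a$. Hence $nP\otimes I-G\succeq0$. Factoring this matrix, we find maps $Z_1,\dots,Z_n$, with ranges orthogonal to those of all the $L_j$, such that
\[
L_i^\dagger L_j+Z_i^\dagger Z_j=nP_{ij}I,\qquad\sum_jz_jZ_j=0.
\]
For either choice of sign, the maps $L_j\pm Z_j$ span a correctable space. So $\sum_jz_j[L_j\pm Z_j]=0$. For each $j$, the pair $L_j,Z_j$ also spans a correctable space, because $Z_j^\dagger Z_j=(nP_{jj}-1)I$ and $L_j^\dagger Z_j=0$. So $[L_j+Z_j]+[L_j-Z_j]=2[L_j]$. Adding the two relations gives $\sum_jz_j[L_j]=0$.

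Now choose, for each party $i$, a basis for the span of the $i$-th factors of the $K_t$ from among these factors. Expanding one argument at a time shows that the bracket of $K_t$ is a linear function of the tensor $K_t$. The claim follows.
\end{proof}

\begin{proposition}\label{prop:encode}
Let $\Lambda$ satisfy \eqref{eq:signedJ}. There are an $\cS$-PPT channel $\cE$, whose output includes an extra register held by party $1$, a unit vector $\ket+$ of this register, an LOCC channel $\cR$ and a number $\gamma>0$ such that, with $\Pi=\proj+$,
\begin{equation}\label{eq:encode}
\cR(\cE(X))=X,\qquad\bra+\cE(X)\ket+=\gamma\Lambda(X),\qquad\cR(\Pi\,\cE(X))=\cR(\cE(X)\,\Pi)=\gamma X.
\end{equation}
\end{proposition}

\begin{proof}
For a null vector $v=\ket K\otimes(\ket V-\ket{V'})$, put $v^S=\ket{K^S}\otimes(\ket V-\ket{V'})$. Complex conjugation preserves correctability, so Proposition \ref{prop:relations} also applies to the isometries $K_t^S$. For each $S$ their linear relations form a finite-dimensional space. We can therefore choose a finite set $\mathcal N$ of null vectors such that, for all $S\in\cS$,
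\begin{equation}\label{eq:span}
\sum_tc_tK_t^S=0\quad\Longrightarrow\quad\sum_tc_t\ket{K_t^S}\otimes\ket{V^{(t)}}\in\operatorname{span}\{v^S:v\in\mathcal N\}.
\end{equation}
Restrict the register to the finite set $\Omega$ of contexts that occur, and define
\[
J_0=\sum_tw_t\proj{K_t}\otimes\proj{V^{(t)}},\qquad J_1=\sum_{v\in\mathcal N}vv^\dagger.
\]
All register vectors here are real, so transposing the register changes neither operator. Thus $\Gamma_S$ simply replaces $K_t$ by $K_t^S$ and $v$ by $v^S$.

We claim that $(J_0+\lambda J_1)^{\Gamma_S}\succeq0$ for all $S\in\cS$ when $\lambda$ is large. Fix $S$, and let $\mathcal U$ be the span of the $v^S$ and the vectors $e_t=\ket{K_t^S}\otimes\ket{V^{(t)}}$. It contains the ranges of both $J_0^{\Gamma_S}$ and $J_1^{\Gamma_S}$. Let $y\in\mathcal U$ be nonzero and orthogonal to all $v^S$. The numbers $\langle y,e_t\rangle$ are not all zero, and by \eqref{eq:span} they satisfy every linear relation of the $K_t^S$. Hence $\langle y,e_t\rangle=\langle g,K_t^S\rangle$ for some nonzero $g$ in the space on which $J$ acts. It follows that
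\[
y^\dagger J_0^{\Gamma_S}y=\sum_tw_t|\langle g,K_t^S\rangle|^2=g^\dagger J^{\Gamma_S}g>0.
\]
So within $\mathcal U$, the operator $J_0^{\Gamma_S}$ is positive definite on the kernel of $J_1^{\Gamma_S}\succeq0$. A Schur complement now proves the claim.

Fix such a $\lambda$. The map with Choi operator $J_0+\lambda J_1$ is
\begin{equation}\label{eq:explicit}
X\mapsto\sum_tw_tK_tXK_t^\dagger\otimes\proj{V^{(t)}}+\lambda\sum_{v\in\mathcal N}KXK^\dagger\otimes(\ket V-\ket{V'})(\bra V-\bra{V'}),
\end{equation}
where $K,V,V'$ are the data of $v$. It multiplies the trace by $\kappa=1+2\lambda\sum_v\|K\|^2$. Dividing by $\kappa$ gives an $\cS$-PPT channel $\cE$.

In the channel $\cR$, party $1$ measures the register and announces the context $V$, and each party $i$ then applies the correction for $V_i$. Let $\ket+=|\Omega|^{-1/2}\sum_{V\in\Omega}\ket V$ and $\gamma=1/(\kappa|\Omega|)$. In every term of \eqref{eq:explicit}, the operator $K$ or $K_t$ lies in each context that the measurement can return. This gives the first identity in \eqref{eq:encode}. The second sum in \eqref{eq:explicit} is annihilated by $\Pi$ on either side, which gives the second identity. Finally, the only nonzero diagonal entry of $\Pi\proj{V^{(t)}}$ is $1/|\Omega|$, at position $V^{(t)}$. Since $\sum_tw_t=1$, this gives the third identity.
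\end{proof}

\subsection{The protocol}

The parties share many copies of the normalized Choi operator of $\cE$, which together form an $\cS$-PPT state. In each round they teleport their input through a fresh copy and obtain $\cE(UXU^\dagger)$.

If $U\neq I$, they apply $\cR$ and undo $U$, which restores $X$ exactly. If $U=I$, which has probability $q=\prod_ia_i^{-2}$, party $1$ performs a weak measurement on the register, as in the quantum Zeno scheme of \cite{Kwiat}. For a small $\theta>0$, its Kraus operators are $\sqrt{2\theta-\theta^2}\,\bra+$ and $I-\theta\Pi$. On the first outcome the parties stop. On the second they apply $\cR$ and continue.

By \eqref{eq:encode}, the two branches of a round are
\begin{align*}
\text{stop:}&\qquad X\mapsto q\gamma(2\theta-\theta^2)\,\Lambda(X),\\
\text{continue:}&\qquad X\mapsto(1-2q\gamma\theta)X+q\theta^2\,\cR(\Pi\,\cE(X)\,\Pi).
\end{align*}
The last term is completely positive. Run $n$ rounds, and output a fixed product state if no round stops. The resulting channel is the sum of a completely positive map and
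\[
q\gamma(2\theta-\theta^2)\sum_{j=0}^{n-1}(1-2q\gamma\theta)^j\,\Lambda.
\]
The coefficient of $\Lambda$ tends to $1-\theta/2$ as $n\to\infty$. Since the total is trace preserving and $\theta$ is arbitrary, the channel can be made arbitrarily close to $\Lambda$. \qed

\section{Proof of Theorems \ref{thm:family} and \ref{thm:monotone}}\label{sec:main}

\textbf{Families.} Let $\rho\in F$, and let $\Lambda$ be a PPT channel with $\Lambda(\rho)\notin F$. The sets of $F$ are closed and preserved by LOCC. So by Theorem \ref{thm:sim} there is a PPT state $\sigma$, on some system $\bn$, with $\rho\otimes\sigma\notin F$.

Write $\omega$ for the maximally mixed state of any system. The family $F$ contains all separable states, so $\omega$ is an interior point of $F$ relative to the operators of trace one. Replace $\rho$ by $(1-s)\rho+s\omega$, with $s>0$ so small that still $\rho\otimes\sigma\notin F$. Now $\rho\otimes\omega$ is an interior point of $F$.

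The segment from $\rho\otimes\omega$ to $\rho\otimes\sigma$ leaves $F$ at a point $\beta=\rho\otimes\tau$. Take a supporting hyperplane at $\beta$. It gives a Hermitian $\widehat W$ with $\|\widehat W\|\leq1$ whose expectation is nonnegative on $F$, zero at $\beta$, and positive at $\rho\otimes\omega$. Its expectation at $\rho\otimes\sigma$ is therefore negative. Define $W\in\HH(\bn)$ by $\Tr WX=\Tr\widehat W(\rho\otimes X)$. For a product state $X$ we have $\rho\otimes X\in F$, so $W$ is a witness. Moreover
\[
\Tr W\sigma<0,\qquad\Tr W\tau=0.
\]

Given a local filter $A$ from a system $N$ to $\bn$, consider the following LOCC channel $\Theta_A$ on inputs $\rho\otimes\tau\otimes\pi$. Each party tries its filter on the last system and announces whether it succeeded. If all succeed, they replace the middle system by the filtered one. Otherwise they discard the last system. Thus
\[
\Theta_A(\beta\otimes\pi)=\rho\otimes\bigl(A\pi A^\dagger+(\Tr\pi-\Tr A\pi A^\dagger)\,\tau\bigr),
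\]
and since $\Tr W\tau=0$,
\begin{equation}\label{eq:key}
\Tr\widehat W\,\Theta_A(\beta\otimes\pi)=\Tr WA\pi A^\dagger.
\end{equation}

Let $n_0$ be the largest local dimension of $\beta$, and let $C$ be an $\epsilon$-approximation of $F(d)$ of size $r$, where we allow $\epsilon=0$. For $N\leq d/n_0$, choose a product isometry $K$ from the system of $\beta\otimes\pi$ into the system $d$, and put
\[
C'=\{\pi\in\HH(N):K(\beta\otimes\pi)K^\dagger\in C\}.
\]
This set has a representation of size $r$. It contains all pure product states, because these can be appended to $\beta$ by LOCC.

If $\pi\in C'$, then $K(\beta\otimes\pi)K^\dagger$ is within $\epsilon$ of a state in $F$. Apply a local channel that inverts $K$, and then $\Theta_A$. These channels preserve $F$ and do not increase the trace norm of Hermitian operators. By \eqref{eq:key},
\[
\Tr WA\pi A^\dagger\geq-\epsilon\qquad\text{for all $\pi\in C'$ and all local filters $A$}.
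\]
For $\epsilon=0$ and $N=1+\max_in_i$, this contradicts Theorem \ref{thm:filter}(i), which proves (i). For $\epsilon>0$, take $N=\lfloor\min(d/n_0,\epsilon^{-1/(k+1)})\rfloor$. Theorem \ref{thm:filter}(ii) gives $r\geq2^{N^c}$ once $d$ and $1/\epsilon$ are large. This proves (ii), with a smaller $c$. \qed

\bigskip

\textbf{Monotones.} Choose $h$ with $E(\rho)<h<E(\Lambda(\rho))$. All separable states have the same value $E_0$, which is the minimum of $E$, so $E_0<h$. The sets $F=\{E\leq h\}$ form a family that is closed under LOCC but not under PPT channels. A representation of the epigraph of $E$ would give one of $F(d)$, so the exact statement follows from Theorem \ref{thm:family}(i).

Let $G$ be an $\epsilon$-approximation of $E$ on $\St(d)$ of size $r$. Since $E$ is invariant under product isometries, we can restrict to local subspaces and assume $d\leq1/\epsilon$. The set
\[
C=\{\mu\in\St(d):(\mu,t)\in G\text{ for some }t\leq h+2\epsilon\}
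\]
has a representation of size $r+2d^k+1$, and $F(d)\subseteq C\subseteq\{E\leq h+3\epsilon\}$. Put $s=3\epsilon/(h-E_0)$, which is at most $1$ for small $\epsilon$. By convexity, $(1-s)\mu+s\omega\in F(d)$ for all $\mu\in C$. So $C$ is a $2s$-approximation of $F(d)$. Theorem \ref{thm:family}(ii) gives $r+2d^k+1\geq2^{\Omega(d)^c}$, and the claim follows with a smaller $c$. \qed

\bigskip

\textbf{The converse.} We justify the first item of the remark in the introduction. One direction is Theorem \ref{thm:monotone}. The other is a standard separation argument; see for instance \cite{GS}. Suppose no PPT channel sends $\rho$ to $\tau$. The states reachable from $\rho$ form a compact convex set, so there is a Hermitian $H$ with $E_H(\rho)<\Tr H\tau\leq E_H(\tau)$, where
\[
E_H(\mu)=\max_{\Lambda\text{ PPT}}\Tr H\Lambda(\mu)
=\min\Bigl\{\Tr Y:\ I\otimes Y-H\otimes\mu^\T=\sum_SX_S^{\Gamma_S},\ X_S\succeq0\Bigr\}.
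\]
The equality is semidefinite duality, with strict feasibility given by the completely depolarizing channel. The first expression shows that $E_H$ is a monotone. The second represents its epigraph with size polynomial in the dimension of $\mu$.

\section{Proof of Theorem \ref{thm:class}}\label{sec:class}

\textbf{Families.} The $\cS$-PPT states are clearly tractable. Conversely, let $F$ be tractable and closed under LOCC and tensor products. Let $\cS$ be the collection of all $S$ such that $\rho^{\Gamma_S}\succeq0$ for every $\rho\in F$. We must show that every $\cS$-PPT state $\sigma$ lies in $F$.

By Theorem \ref{thm:family}, $F$ contains all PPT states. Let $\Phi$ be a completely positive map with PPT Choi operator, and let $\rho\in F$ with $\Phi(\rho)\neq0$. Then
\begin{equation}\label{eq:stoch}
\Phi(\rho)/\Tr\Phi(\rho)\in F.
\end{equation}
Indeed, the parties can take many copies of $\rho$ and of the normalized Choi operator, teleport each pair, and keep the first success. The result lies in $F$ and converges to the state in \eqref{eq:stoch}.

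Fix $S\notin\cS$. Choose $\rho_S\in F$ and a unit vector $v$ with $v^\dagger\rho_S^{\Gamma_S}v=-g<0$, and let $Y=(vv^\dagger)^{\Gamma_S}$. All partial transposes of $Y$ have Hilbert--Schmidt norm one. Hence $Q_{\pm}=(I\pm Y)/2$ form a two-outcome measurement, and so do $Q_\pm^{\Gamma_T}$ for every $T\subseteq[k]$. On $n$ copies of the system define
\[
M_S=2\sum_{z\in\{\pm1\}^n:\ \sum_jz_j>-gn/2}Q_{z_1}\otimes\dots\otimes Q_{z_n}.
\]
All partial transposes of $M_S$ are positive semidefinite. In the state $\rho_S$ the outcome $z_j$ has mean $-g$, so Hoeffding's inequality gives $\Tr M_S\rho_S^{\otimes n}\leq2e^{-g^2n/8}$.

The operator $M_S^{\Gamma_S}$ is diagonal in a product eigenbasis of $vv^\dagger$. Each eigenvalue is twice the probability that a sum of $n$ independent signs with nonnegative means exceeds $-gn/2$. By Hoeffding's inequality again, $M_S^{\Gamma_S}\succeq I$ for large $n$.

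Let $\rho=\bigotimes_{S\notin\cS}\rho_S^{\otimes n}\in F$. Let $M=\sum_{S\notin\cS}M_S$, with each term acting on its own factor. Consider the map
\[
\Phi(X)=\Tr(X)\,\sigma+\Tr(MX)\,I,
\]
which has the form used in \cite{Rains,IP}. Its Choi operator is $\sigma\otimes I+I\otimes M^\T$. For $S\in\cS$, both terms stay positive semidefinite under $\Gamma_S$. For $S\notin\cS$, we have $\sigma^{\Gamma_S}\succeq-I$ and $M^{\Gamma_S}\succeq I$. So the Choi operator is PPT. Since $\Phi(\rho)\to\sigma$ as $n\to\infty$, \eqref{eq:stoch} gives $\sigma\in F$. This proves (a).

\bigskip

\textbf{Channels.} The states prepared by $\mathcal O$ form a family closed under LOCC and tensor products. By (a), they are the $\cS$-PPT states for some $\cS$. Applying a channel in $\mathcal O$ to halves of locally prepared maximally entangled states produces its normalized Choi operator. So every channel in $\mathcal O$ is $\cS$-PPT. Conversely, $\mathcal O$ contains every channel $X\mapsto\Theta(X\otimes\sigma)$ with $\Theta$ an LOCC channel and $\sigma$ an $\cS$-PPT state. By Theorem \ref{thm:sim}, it contains all $\cS$-PPT channels. \qed

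\end{document}
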